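\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\vol}{\operatorname{vol}}

\title[Minimizing extreme tail risks of convex losses]{Minimizing extreme tail risks of self-similar convex losses in polynomial time and at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extrapolation from moderate quantiles aims to optimize tail risks at levels where there are no data. We determine how well this can be done for a general loss that is convex in a $d$-dimensional decision. Suppose that all decisions have comparable tails with a common index $\alpha>1$, and that the losses of any two decisions are jointly self-similar above a moderate quantile, up to a small discrepancy $\Delta$. Let the sample contain $k$ exceedances of this quantile, with $k$ above a burn-in proportional to $d$. A reweighted sample-average scheme then returns one decision whose Conditional Value-at-Risk has expected (capped) relative regret $O(d/k+\Delta)$ at all higher levels at once. Value-at-Risk and the failure probability, which are not convex, obey the same bound plus the square root of the discrepancy at the target level. The scheme uses only loss values and runs in polynomial time. It needs no curvature, smoothness or finite variance. If $\Delta=O(p^\gamma)$ at tail probability $p$, the rate from $n$ samples is $(d/n)^{\gamma/(1+\gamma)}$, and this is minimax optimal. Not knowing $\gamma$ costs at most an additive $\log\log n$ in $d$. The rate is slower at $\alpha=1$, and approximation is NP-hard for $\alpha<1$.
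\end{abstract}

\maketitle

\section{Introduction}

Let $L(\theta)=\ell(\theta,X)$ be the loss caused by a decision $\theta\in\Theta\subset\R^d$, where $X$ is random and $\ell$ is convex in $\theta$. The usual measures of its tail risk are the failure probability, the Value-at-Risk (VaR) and the Conditional Value-at-Risk (CVaR):
\begin{gather*}
p_u(\theta)=P(L(\theta)>u),\qquad v_\beta(\theta)=\inf\{u:p_u(\theta)\le\beta\},\\
C_\beta(\theta)=\min_v\big\{v+\beta^{-1}\E(L(\theta)-v)^+\big\}.
\end{gather*}
The last minimum is attained at $v_\beta(\theta)$ \cite{RU}. Minimizing these quantities from $n$ samples meets two obstacles. The first is statistical. Worst-case guarantees deteriorate polynomially in $1/\beta$ \cite{Levy,Mulumudi}, and for $\beta\ll1/n$ the relevant outcomes are absent from the data. The second is computational. The functions $p_u$ and $v_\beta$ are not convex. Minimizing $p_u$ includes minimizing the number of violated inequalities in a linear system, which is NP-hard to approximate within any constant factor \cite{AK}.

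Deo and Murthy \cite{DM20} proposed to remove the first obstacle through the self-similarity of heavy tails. For losses of the form $\ell(\theta^\intercal X)$, they showed that $C_\beta$ and its gradient are asymptotically multiples of their values at a less extreme level $\beta_0$, when $\beta_0/\beta$ stays bounded. They argued heuristically, and from experiments in up to 100 dimensions, that this saves a factor $\beta_0/\beta$ in data. They did not analyze the resulting decision.

The guarantees for decisions that we know of are asymptotic, with the problem and its dimension held fixed. For linear portfolios, Mainik and R\"uschendorf \cite{MR} proved that the limiting objective is convex when the tail index exceeds one, and they estimated its minimizer consistently. Pardhi and Deo \cite{PD} obtain asymptotically optimal portfolios beyond the range of the data, together with a central limit theorem. They also observe that, under further regularity conditions, the optimality gap is quadratic in the displacement of the weights. For chance constraints, \cite{DM25} gives asymptotically Pareto-efficient decisions with failure probability below $1/n$. The scenario method of \cite{BZZ} is optimal up to a constant factor, but it must simulate from the tail. Finite-sample bounds for learning in extreme regions typically have order $k^{-1/2}$, where $k$ is the number of extreme observations, and rely on complexity conditions such as a finite VC dimension \cite{CS}.

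We give a finite-sample answer for general convex losses. We assume a common tail index $\alpha>1$, and that the limiting tails of any two decisions differ by a factor of at most $\kappa$. The departure from self-similarity at tail probability $p$ is measured by a discrepancy $\Delta(p)$, which tends to zero under multivariate regular variation. There are three contributions.
\begin{itemize}
\item[1)] We give a polynomial-time algorithm that removes both obstacles (Theorem \ref{thm:main} and Proposition \ref{prop:time}). If $n\beta_0\ge Cd\log^2(2\kappa)$ and $\Delta(K\beta_0)$ is small, its expected relative regret, capped at one, is at most
\[
C\Big(\frac{d}{n\beta_0}+\Delta(K\beta_0)\Big)
\]
for CVaR at all levels $\beta\le\beta_0$ simultaneously. For VaR and failure probabilities at levels below $\beta_1$, one adds $C\Delta(K\beta_1)^{1/2}$. The constants $C,K$ depend only on an interval known to contain $\alpha$.
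\item[2)] We prove a matching minimax lower bound when $\Delta$ decays polynomially (Theorem \ref{thm:minimax}). Neither $\alpha>1$ nor the common tail index can be dropped (Proposition \ref{prop:limits}).
\item[3)] We choose $\beta_0$ from the data with a guarantee (Theorem \ref{thm:adapt}). In \cite{DM20} it is chosen by cross-validation.
\end{itemize}

The statistical error is $d/k$, with $k=n\beta_0$, and not $\sqrt{d/k}$. The reason is that \emph{self-similarity supplies its own curvature}. Averaging over the size of a shock turns the convex loss into its $\alpha$-th power, and $w\mapsto w^\alpha$ is uniformly convex. Hence two nearly optimal decisions must respond almost identically to large shocks (Lemma \ref{lem:curv}), and few samples are needed to compare them. To use this without a variance and without non-convex optimization, we divide each sampled loss by the loss of the current decision in the same scenario. We show that every such round removes a fixed fraction of the regret.

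The proof uses several known ideas: fast rates from uniform convexity \cite{BJM}, localized information inequalities for Gibbs measures \cite{Catoni,Zhang}, a volume inequality of Kalai and Vempala \cite{KV}, and majorization--minimization \cite{HL}. The lower bound combines Assouad's method \cite{Tsybakov} with a tail perturbation in the manner of \cite{HW}. The choice of level follows Lepski \cite{Lepski}; see \cite{CK} for its use with tail indices.

Section \ref{sec:model} describes the model, Section \ref{sec:main} the algorithm and the results, and Section \ref{sec:app} two applications. The theorems are proved in Section \ref{sec:proofs}, and the supporting propositions in the appendix.

\textbf{Notation.} We write $a\vee b=\max\{a,b\}$ and $\mu[f]=\int f\,d\mu$. An interval $[\alpha_-,\alpha_+]\subset(1,\infty)$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on this interval and may change from line to line. The regret of $\theta$ for an objective $f$ is
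\[
\Reg(f;\theta)=\min\big\{1,\ f(\theta)/\textstyle\inf_\Theta f-1\big\}.
\]

\section{Self-similarity of convex losses}\label{sec:model}

\begin{assumption}\label{a:loss}
The set $\Theta\subset\R^d$ is compact and convex with nonempty interior. The loss $\ell(\theta,x)\ge0$ is measurable and convex in $\theta$, and $\E L(\theta)<\infty$.
\end{assumption}

The variable $X$ may take values in any measurable space. A signed loss can be replaced by its positive part, and a set such as the simplex is viewed inside its affine hull.

We compare $L$ with an exactly self-similar loss $rW(\theta)$. Here $r$ is the size of a shock and $W$ is the response of the loss to its direction.

\begin{assumption}\label{a:tail}
A tail model $(\alpha,W,b)$ is fixed, with the following properties. The index $\alpha$ lies in $[\alpha_-,\alpha_+]$. The random function $W:\Theta\to[0,\infty)$ is convex, and
\[
F(\theta)=\E\,W(\theta)^\alpha
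\]
is finite and continuous, with $F_*:=\min F>0$ and $\max F\le\kappa F_*$. The normalization $b$ is a continuous decreasing bijection of $(0,\infty)$.
\end{assumption}

The algorithm will know only $\alpha_\pm$ and the upper bound $\kappa$. The model predicts that $p_u(\theta)\approx b(u)F(\theta)$. For linear portfolios, the convex function $F$ is the extreme risk index of \cite{MR}. We put $\cE(\theta)=F(\theta)/F_*-1$.

\subsection{The discrepancy from self-similarity}
Only the losses of two decisions at a time need to be close to the model. Let $\nu$ be the product of the measure $\alpha r^{-\alpha-1}dr$ on $(0,\infty)$ and the law of $W$. Given $\theta,\theta'$ and a function $g(s,t)$ on $[1,\infty)^2$, write
\[
P_u[g]=\E\,g\Big(1\vee\frac{L(\theta)}u,\,1\vee\frac{L(\theta')}u\Big),\qquad
\nu[g]=\int g\big(1\vee rW(\theta),\,1\vee rW(\theta')\big)\,d\nu .
\]
Call $g$ a \emph{test} if it is of one of the following two kinds:
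\begin{itemize}
\item $g$ is locally Lipschitz, $g(1,1)=0$, and $s|\partial_sg|+t|\partial_tg|\le4(s\vee t)$ almost everywhere;
\item $g=a\,\I(s>y)$ with $|a|\le1$ and $y\ge1$.
\end{itemize}
Every test satisfies $|g|\le4(s\vee t)$. The \emph{discrepancy} $\Delta(p)$ is the least number in $[0,\infty]$ such that
\begin{equation}\label{eq:Delta}
P_u[g]-b(u)\nu[g]\le b(u)\,\nu\Big[\frac{g^2}{s\vee t}\Big]+\Delta(p)\,q
\end{equation}
for all tests $g$ and all $\theta,\theta',u$ with $q:=b(u)(F(\theta)+F(\theta'))\le p$. It is nondecreasing in $p$.

If all functions $g$ were allowed, \eqref{eq:Delta} would be the variational formula for a weighted chi-square distance between the true tail and the model. Restricting to tests gives a weaker distance that does not need densities.

\begin{proposition}\label{prop:suff}
Let Assumption \ref{a:loss} hold.
\begin{itemize}
\item[(a)] Let $X\in\R^m$ be regularly varying with index $\alpha_X$ and spectral vector $\Omega$. Suppose that $\ell$ is bounded on bounded sets, and that $r^{-\varrho}\ell(\theta,rz)\to\ell_\infty(\theta,z)$ as $r\to\infty$, uniformly over $\theta\in\Theta$ and $\|z\|=1$. Suppose that $\ell_\infty$ is continuous, $\alpha=\alpha_X/\varrho>1$, and $\E\,\ell_\infty(\theta,\Omega)^\alpha>0$ on $\Theta$. Then there is a tail model with $\Delta(p)\to0$ as $p\to0$.
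\item[(b)] Let Assumption \ref{a:tail} hold with $b(u)=u^{-\alpha}$. Suppose that $L=rW$, where $(r,W)$ is drawn from the probability measure $(1+h)\nu$, and that
\[
|h(r,W)|\le A_1r^{-\alpha\gamma/2},\qquad \E\,W(\theta)^{\alpha(1+\gamma)}\le A_2F(\theta)^{1+\gamma}\quad(\theta\in\Theta).
\]
Then $\Delta(p)\le CA_1^2A_2\,p^\gamma$.
\end{itemize}
\end{proposition}

Part (a) includes the setting of \cite{DM20} when the loss there is convex and $\Theta$ is a convex body in the open positive orthant. Part (b) is a second-order condition of the usual kind. The relative error of the model at tail probability $p$ has order $p^{\gamma/2}$, and $\Delta$ has the order of its square.

\subsection{Curvature from self-similarity}
For $w,w'\ge0$ put $\psi(w,w')=(w-w')^2(w\vee w')^{\alpha-2}$, with $\psi(0,0)=0$. If $s=1\vee rw$ and $t=1\vee rw'$, then $|s-t|\le r|w-w'|$, and $s=t$ unless $r(w\vee w')>1$. Therefore
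\begin{equation}\label{eq:radial}
\int_0^\infty\frac{(s-t)^2}{s\vee t}\,\alpha r^{-\alpha-1}dr\le\frac{\alpha}{\alpha-1}\,\psi(w,w').
\end{equation}

\begin{lemma}\label{lem:curv}
Under Assumption \ref{a:tail}, for all $\theta,\theta'\in\Theta$,
\[
\nu\Big[\frac{(s-t)^2}{s\vee t}\Big]\le\frac{\alpha}{\alpha-1}\,\E\,\psi\big(W(\theta),W(\theta')\big)\le C\big(F(\theta)+F(\theta')-2F_*\big).
\]
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:radial}. Let $w\ge w'$ and $\bar w=(w+w')/2$. The second derivative of $y^\alpha$ is at least $cw^{\alpha-2}$ on $[\bar w,w]$ and is nonnegative on $[w',\bar w]$. Expanding around $\bar w$ gives
\[
w^\alpha+(w')^\alpha-2\bar w^\alpha\ge c\,\psi(w,w').
\]
Apply this to $W(\theta)$ and $W(\theta')$. By convexity, their average is at least $W((\theta+\theta')/2)$, so its $\alpha$-th moment is at least $F_*$.
\end{proof}

\section{Extrapolation by reweighted sample averages}\label{sec:main}

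In the tail model, $\log(1\vee L(\theta)/u)$ has mean $b(u)F(\theta)/\alpha$ and finite variance. One would therefore like to minimize $\sum_i\log(u\vee L_i(\theta))$, where $L_i=\ell(\cdot,X_i)$. This sum is not convex. Replacing each logarithm by its tangent at the current decision $\theta_0$ gives, up to a constant,
\[
\sum_i\frac{(L_i(\theta)-u)^+}{u\vee L_i(\theta_0)} .
\]
This is the convex sample average used for CVaR, with weights that damp the scenarios in which the current loss is very large. We sample from its Gibbs measure instead of minimizing it. This avoids any need for uniform convergence over $\Theta$.

\subsection{The algorithm and its guarantee}
The constants $\lambda,\omega\in(0,1/2]$ below depend only on $\alpha_\pm$. They are fixed in Section \ref{sec:round}.

\begin{algorithm}\label{alg:main}
\textbf{Input:} $n$ i.i.d. samples of $X$, a level $\beta_0\le1$, the bound $\kappa$, and any $\theta_0\in\Theta$. Set
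\[
J=\Big\lceil\frac1\omega\log\frac{\kappa n\beta_0}{d}\Big\rceil,\qquad
m_j=\Big\lfloor\frac{n}{4J}+\frac{\omega n}{8}\Big(1-\frac\omega2\Big)^{J-j}\Big\rfloor .
\]
For $j=1,\dots,J$, perform the following steps.

\noindent\textbf{Step 1:} Take $m_j$ fresh samples. Let $u$ be the $\lceil m_j\beta_0\rceil$-th largest of the losses $L_i(\theta_{j-1})$. If this value is zero, put $u=1$.

\noindent\textbf{Step 2:} With another $m_j$ fresh samples, form the convex function
\[
S(\theta)=\lambda\sum_{i=1}^{m_j}\Big(\frac{u\vee L_i(\theta)}{u\vee L_i(\theta_{j-1})}-1\Big).
\]

\noindent\textbf{Step 3:} Draw $\theta_j$ from the density on $\Theta$ proportional to $e^{-S}$.

\noindent\textbf{Return} $\hat\theta=\theta_J$.
\end{algorithm}

The schedule uses $2\sum_jm_j\le n$ samples. The tail index is never estimated, and the target level is not an input.

\begin{theorem}\label{thm:main}
There are constants $K,\delta_0,C$, depending only on $\alpha_\pm$, with the following property. Suppose that Assumptions \ref{a:loss} and \ref{a:tail} hold, that $n\beta_0\ge Cd\log^2(2\kappa)$, and that $\Delta(K\beta_0)\le\delta_0$. Put
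\[
\epsilon=\frac{d}{n\beta_0}+\Delta(K\beta_0).
\]
Then the output of Algorithm \ref{alg:main} satisfies $\E\,\cE(\hat\theta)\le C\epsilon$ and
\begin{equation}\label{eq:cvar}
\E\sup_{\beta\le\beta_0}\Reg(C_\beta;\hat\theta)\le C\epsilon .
\end{equation}
For $\beta_1\le\beta_0$, let $\mathcal F(\beta_1)$ consist of all $v_\beta$ with $\beta\le\beta_1$ and all $p_u$ with $u>0$ and $\inf_\Theta p_u\le\beta_1$. Then
\begin{equation}\label{eq:var}
\E\sup_{f\in\mathcal F(\beta_1)}\Reg(f;\hat\theta)\le C\big(\epsilon+\Delta(K\beta_1)^{1/2}\big).
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:time}
Let $\Theta$ be given by a membership oracle, together with balls of radii $r$ and $R$ that it contains and is contained in. Let $\ell$ be given by a value oracle, and let $\Gamma\ge1$ bound the ratios $L_i(\theta)/u$ at the vertices of a fixed regular cross-polytope inscribed in the inner ball. Then Algorithm \ref{alg:main} can be carried out, up to total variation error $\varepsilon$, with a number of oracle calls and arithmetic operations polynomial in $n$, $d$, $\log\kappa$, $\log(R/r)$, $\log\Gamma$ and $\log(1/\varepsilon)$.
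\end{proposition}

Taking $\varepsilon=1/(\kappa n)$ preserves all the bounds of Theorem \ref{thm:main}.

\subsection{Optimality}

\begin{theorem}\label{thm:minimax}
Fix $\alpha>1$ and $\gamma,A>0$, and let the constants depend on these. Let $n\ge d$, and put $\beta_0=(d/n)^{1/(1+\gamma)}$ and $r_n=(d/n)^{\gamma/(1+\gamma)}$.
\begin{itemize}
\item[(a)] Suppose that Assumptions \ref{a:loss} and \ref{a:tail} hold with $\Delta(p)\le Ap^\gamma$, and that $n\ge Cd(\log2\kappa)^{2+2/\gamma}$. Then the left sides of \eqref{eq:cvar} and \eqref{eq:var}, with $\beta_1=\beta_0^2$, are at most $Cr_n$.
\item[(b)] There are an affine loss on $[0,1]^d$ and a finite family of laws that satisfy Proposition \ref{prop:suff}(b) with $A_1=1$, $A_2=2^{(\alpha+1)\gamma}$ and $\kappa=2^{\alpha+1}$, for which the following holds. Let $f$ be $C_\beta$ or $v_\beta$ with $\beta\le2^{-\alpha-1}\beta_0$, or $p_u$ with $u\ge\beta_0^{-1/\alpha}$. Then every estimator $\tilde\theta$ based on $n$ samples has $\E\Reg(f;\tilde\theta)\ge cr_n$ under some law in the family.
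\end{itemize}
\end{theorem}

Thus order $d\,\varepsilon^{-1-1/\gamma}$ samples are necessary and sufficient for a small regret $\varepsilon$, however extreme the target level is. The next result shows what happens without our two structural conditions.

\begin{proposition}\label{prop:limits}
\begin{itemize}
\item[(a)] For $\alpha=1$, the construction in Theorem \ref{thm:minimax}(b) gives the lower bound $c\sqrt{r_n}$ for $p_u$.
\item[(b)] For each $\alpha\in(0,1)$ there is an $\varepsilon>0$ such that approximating $\inf_\Theta p_u$, $u\ge1$, within a factor $1+\varepsilon$ is NP-hard. This holds even if $\Theta=[0,1]^d$ and $L=RW$, where $R$ is exactly Pareto$(\alpha)$ and $W$ is drawn independently, with known probabilities, from a list of positive parts of affine functions.
\item[(c)] For each $n$ there are two laws of a two-asset portfolio loss, in which the assets have different tail indices, such that every estimator has $\sup_\beta C_\beta(\tilde\theta)/\inf_\Theta C_\beta=\infty$ with probability at least $1/3$ under one of them.
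\end{itemize}
\end{proposition}

\subsection{Choosing the lower level from the data}
Fix $\chi\in(0,1)$ and $n\ge3$. Put $d_n=d+\log\log n$, $x_n=d_n/\chi$ and $\phi(y)=\min\{1,(y-1)^+\}$. The constants $C_0,C_1$ below depend only on $\alpha_\pm$.

\begin{algorithm}\label{alg:adapt}
\textbf{Input:} three independent samples of size $n$. Let $\beta^{(i)}=2^{-i}$, and let $I$ be the set of $i\ge0$ with $n\beta^{(i)}\ge C_0(d\log^2(2\kappa)+x_n)$.

\noindent\textbf{Step 1:} For $i\in I$, run Algorithm \ref{alg:main} on the first sample at level $\beta^{(i)}$, and call the output $\hat\theta_i$.

\noindent\textbf{Step 2:} For $i<j$ in $I$, let $u$ be the $\lceil n\beta^{(j)}\rceil$-th largest loss of $\hat\theta_i$ in the second sample (or $1$ if this is zero). Let $T_{ij}$ be the sum of $\phi(L(\hat\theta_i)/u)-\phi(L(\hat\theta_j)/u)$ over the third sample.

\noindent\textbf{Return} $\hat\theta_i$ for the least $i\in I$ such that $T_{ij}\le C_1x_n$ for all $j>i$ in $I$.
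\end{algorithm}

\begin{theorem}\label{thm:adapt}
Let Assumptions \ref{a:loss} and \ref{a:tail} hold. Let $\beta_*\le1$ be any level with $n\beta_*\ge2C_0(d\log^2(2\kappa)+x_n)$ and $\Delta(K\beta_*)\le d_n/(n\beta_*)$. With probability at least $1-\chi$, the output of Algorithm \ref{alg:adapt} satisfies
\[
\cE(\hat\theta)\le\frac{C}{\chi}\,\frac{d_n}{n\beta_*}.
\]
\end{theorem}

If $\Delta(p)\le Ap^\gamma$ and $n$ is large enough, this gives the rate $(d_n/n)^{\gamma/(1+\gamma)}$ for fixed $\chi$, without knowledge of $A$ or $\gamma$. Proposition \ref{prop:transfer} below converts the bound on $\cE$ into bounds on the three tail risks.

\section{Applications}\label{sec:app}

\subsection{Dependence on the dimension of the uncertainty}
The dimension of $X$ can affect Theorem \ref{thm:main} only through $\Delta$ and $\log\kappa$. Here is a nonparametric class in which it does not affect the bound on $\Delta$.

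Let $X=G/\sqrt Y$, where $G$ is a symmetric log-concave vector of any dimension and $Y$ is an independent chi-square variable with $\alpha>1$ degrees of freedom. A Gaussian $G$ gives the multivariate $t$ laws. Let $\ell\ge0$ be convex in $\theta$, and convex and positively homogeneous in $x$. An example is $\max_i(\theta^\intercal A_ix)^+$.

The density of $Y^{-1/2}$ is proportional to $r^{-\alpha-1}e^{-1/(2r^2)}$. After a constant factor is moved into $G$, the bound on $h$ in Proposition \ref{prop:suff}(b) holds with $\gamma=4/\alpha$. The moment condition follows from Borell's equivalence of moments \cite{Borell}, applied to the seminorm $\ell(\theta,x)\vee\ell(\theta,-x)$. Both $A_1$ and $A_2$ depend on $\alpha$ alone. So, if $F$ is as in Assumption \ref{a:tail}, the regret after the burn-in is $O((d/n)^{4/(4+\alpha)})$, with a constant that depends only on $\alpha$. For $\alpha<4$ this is faster than $n^{-1/2}$.

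\subsection{Application to chance-constrained provisioning}
Let $\mathcal S$ be a closed convex set of pairs $(\theta,x)$, consisting of the demands $x$ that a design $\theta$ can serve. Feasibility of a network flow under capacities $\theta$ has this form. Suppose that each section $\mathcal S_\theta$, $\theta\in\Theta$, contains a neighborhood of the origin. Define
\[
\gamma_{\mathcal S}(\theta,x)=\inf\{y>0:x/y\in\mathcal S_\theta\}.
\]
If $x/y\in\mathcal S_\theta$ and $x/y'\in\mathcal S_{\theta'}$, then $(a/y+(1-a)/y')x\in\mathcal S_{a\theta+(1-a)\theta'}$ for $a\in[0,1]$. By the arithmetic--geometric mean inequality, $\gamma_{\mathcal S}$ is log-convex in $\theta$. Hence $\ell=\gamma_{\mathcal S}^{\varrho}$ is convex for every $\varrho>0$, and $p_1(\theta)=P(X\notin\mathcal S_\theta)$.

Choosing $\varrho<\alpha_X$ makes the index of this loss exceed one. If $\gamma_{\mathcal S}$ is continuous and $F>0$, Proposition \ref{prop:suff}(a) and Theorem \ref{thm:main} therefore apply to regularly varying demands of \emph{any} index $\alpha_X>0$.

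If $\mathcal S$ is a cone, then $P(X\notin\mathcal S_{B\theta})=p_{B^\varrho}(\theta)$ for every $B>0$. Let $\Theta$ be a set of designs within a unit budget. By \eqref{eq:var}, one run of Algorithm \ref{alg:main} gives designs $B\hat\theta$ that nearly minimize the failure probability over $B\Theta$, for all large budgets $B$ at once. For such heavy-tailed convex problems, this gives a finite-sample and polynomial-time answer to the question of Pareto efficiency beyond the data raised in \cite{DM25}.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:minimax} and \ref{thm:adapt}}\label{sec:proofs}

Write $D(\theta)=F(\theta)-F_*$ and $b=b(u)$. Fix $M=2^{\alpha_++5}$ and $K=8M$. We take $\delta_0$ so small that $3\sqrt{\delta_0}\le2^{-\alpha_+-1}$, and decrease it once more later. Integration over $r$ gives
\begin{equation}\label{eq:hom}
\nu[\I(s>y)]=y^{-\alpha}F(\theta),\qquad \nu[\log s]=\frac{F(\theta)}\alpha,\qquad \nu[s-1]=\frac{F(\theta)}{\alpha-1}.
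\end{equation}
Applying \eqref{eq:Delta} to $\pm\varepsilon g$, with $0<\varepsilon\le1$, yields
\[
|P_u[g]-b\nu[g]|\le\varepsilon b\,\nu[g^2/(s\vee t)]+\Delta(q)q/\varepsilon .
\]
We use this in two ways. If the test satisfies $|g|\le2|s-t|$, then Lemma \ref{lem:curv} gives
\begin{equation}\label{eq:T}
|P_u[g]-b\nu[g]|\le C\varepsilon b\big(D(\theta)+D(\theta')\big)+\Delta(q)q/\varepsilon .
\end{equation}
If $p=bF(\theta)$ and $\Delta(2p)\le\delta_0$, we take $\theta'=\theta$ and $g=\I(s>y)$ and optimize over $\varepsilon$. This gives
\begin{equation}\label{eq:tail}
|P(L(\theta)>yu)-y^{-\alpha}p|\le3p\sqrt{\Delta(2p)}\qquad(y\ge1).
\end{equation}

\subsection{One round of Algorithm \ref{alg:main}}\label{sec:round}
Fix the current decision $\theta_0$, and assume that $\delta:=\Delta(K\beta_0)\le\delta_0$. Put
\[
F_0=F(\theta_0),\qquad D_0=D(\theta_0),\qquad N=\{\theta\in\Theta:F(\theta)\le MF_0\}.
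\]
The set $N$ is convex and contains the minimizers of $F$. It also contains $\theta_0+(\Theta-\theta_0)/\kappa$, on which $F\le2F_0$. Thus $\vol N\ge\kappa^{-d}\vol\Theta$.

Call $u$ \emph{good} if $p:=b(u)F_0\in[\beta_0/4,4\beta_0]$. For a good $u$, every pair of points of $N$ has $q\le2Mp\le K\beta_0$.

\begin{lemma}\label{lem:good}
\begin{itemize}
\item[(a)] The $\lceil m\beta_0\rceil$-th largest of $m$ independent copies of $L(\theta_0)$ is good with probability at least $1-2e^{-cm\beta_0}$.
\item[(b)] If $u$ is good, then $P(L(\theta_0)>u)\le2p$, and every $\theta\notin N$ satisfies
\[
P\big(L(\theta)>2u,\ L(\theta_0)\le u\big)\ge14p .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $L(\theta_0)$ exceeds the largest good threshold with probability at most $\beta_0/2$, and the smallest with probability at least $2\beta_0$. Chernoff's bound gives (a). The first claim of (b) is also \eqref{eq:tail}.

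For $\theta\notin N$, choose $\theta'$ on the segment from $\theta_0$ to $\theta$ with $F(\theta')=MF_0$. By \eqref{eq:tail}, $P(L(\theta')>2u)\ge2^{-\alpha_+-1}Mp=16p$. The claim follows because $L(\theta')\le L(\theta)\vee L(\theta_0)$.
\end{proof}

\begin{proposition}\label{prop:round}
One can choose $\lambda,\omega,\delta_0$ so that the following holds. Let $\theta_1$ result from one round with batch size $m$, where $k:=m\beta_0\ge Cd\log(2\kappa)$. Then
\[
\E D(\theta_1)\le(1-\omega)D_0+C(d/k+\delta)F_* .
\]
\end{proposition}

\begin{proof}
In Steps 1--4 we condition on a good $u$. The variables $(s,t)$ refer to the pair $(\theta,\theta_0)$. Put
\[
Z(\theta)=\frac{u\vee L(\theta)}{u\vee L(\theta_0)}-1,\qquad \Lambda(\theta)=-\log\E e^{-\lambda Z(\theta)} .
\]
Then $Z=s/t-1\ge-1$ and $\E e^{-S(\theta)}=e^{-m\Lambda(\theta)}$. For $\lambda\le1/2$, both $Z$ and $g_\lambda=(1-e^{-\lambda Z})/\lambda$ are tests bounded in absolute value by $2|s-t|$. Write $\theta_\eta=\theta_0+\eta(\theta-\theta_0)$, and let $a=\min\{\alpha_-,2\}>1$.

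\smallskip\noindent\textit{\textbf{Step 1:} A short move towards a better decision lowers the mean of $Z$.}
Since $\log z\ge1-1/z$,
\[
\frac st-1\le\log\frac st+\frac{(s-t)^2}{st}\le\log\frac st+\frac{(s-t)^2}{s\vee t}.
\]
Let $w=W(\theta)$, $w_0=W(\theta_0)$ and $w_\eta=w_0+\eta(w-w_0)$. By convexity, $W(\theta_\eta)\le w_\eta$ and $w_\eta^\alpha-w_0^\alpha\le\eta(w^\alpha-w_0^\alpha)$. Moreover,
\[
\eta(w\vee w_0)\le w_\eta\vee w_0\le w\vee w_0 ,
\]
so $\psi(w_\eta,w_0)\le\eta^a\psi(w,w_0)$.

As $Z$ increases in $s$, we may replace $W(\theta_\eta)$ by $w_\eta$ to get an upper bound. Then \eqref{eq:radial}, \eqref{eq:hom} and Lemma \ref{lem:curv} show that, for the pair $(\theta_\eta,\theta_0)$,
\[
\nu[Z]\le\frac\eta\alpha\big(D(\theta)-D_0\big)+C\eta^a\big(D(\theta)+D_0\big).
\]
For $\theta\in N$, apply \eqref{eq:T} with $\varepsilon=\eta^a$, using $D(\theta_\eta)\le D(\theta)+D_0$. Because $a>1$, we can now fix a constant $\eta\in(0,1)$ for which
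\begin{equation}\label{eq:up}
\E Z(\theta_\eta)\le\frac b\alpha\Big(2\eta D(\theta)-\frac\eta2D_0+C\delta F_0\Big)\qquad(\theta\in N).
\end{equation}

\smallskip\noindent\textit{\textbf{Step 2:} A lower bound on $\Lambda$.}
Let $y=\log(s/t)$, so that $Z\ge y$. We have $1-e^{-x}\ge x-x^2e^{|x|}/2$ for real $x$, and
\[
y^2e^{|y|/2}\le C\sinh^2(y/2)=\frac C4\,\frac{(s-t)^2}{st}.
\]
It follows that
\[
g_\lambda\ge\frac{1-e^{-\lambda y}}\lambda\ge\log\frac st-C\lambda\frac{(s-t)^2}{s\vee t}.
\]
Also $\Lambda(\theta)\ge\lambda P_u[g_\lambda]$. Use \eqref{eq:hom}, Lemma \ref{lem:curv}, and \eqref{eq:T} with $\varepsilon=\lambda$. Fixing $\lambda$ as a small enough multiple of $\eta$, we obtain
\begin{equation}\label{eq:low}
\Lambda(\theta)\ge\frac{\lambda b}\alpha\Big(\big(1-\tfrac\eta{16}\big)D(\theta)-\big(1+\tfrac\eta{16}\big)D_0-C\delta F_0\Big)\qquad(\theta\in N).
\end{equation}

\smallskip\noindent\textit{\textbf{Step 3:} Contraction inside $N$.}
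Let $\pi$ be the Gibbs measure from which $\theta_1$ is drawn, and let $\pi_N=\pi(\cdot\mid N)$. Put
\[
B=\frac{m\lambda b}\alpha,\qquad V=\frac{\eta B}{16}D,\qquad Q=\int_Ne^{-V}d\theta ,
\]
and let $\mu$ have density $e^{-V}/Q$ on $N$.

The function $V$ is convex with minimum zero. Contracting $N$ towards a minimizer gives $\int_Ne^{-\tau V}\ge\tau^{-d}Q$ for $\tau\ge1$. Differentiating at $\tau=1$ gives the inequality of \cite{KV}, $\mu[V]\le d$.

By Jensen's inequality,
\[
\pi_N[m\Lambda-V]\le\log\int_Ne^{-S+m\Lambda-V}d\theta-\log\int_Ne^{-S}d\theta .
\]
The first integral has expectation $Q$, so its logarithm has expectation at most $\log Q$. For the second, substitute $\theta\mapsto\theta_\eta$, and use $V\ge0$ and Jensen's inequality:
\[
\int_Ne^{-S}d\theta\ge\eta^d\int_Ne^{-S(\theta_\eta)}d\theta\ge\eta^dQ\exp\big(-\mu[S(\theta_\eta)]\big).
\]
Consequently
\[
\E\,\pi_N[m\Lambda-V]\le d\log(1/\eta)+m\lambda\,\mu\big[\E Z(\theta_\eta)\big].
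\]
Only the first moment of $Z$ appears on the right. Insert \eqref{eq:up} and \eqref{eq:low}, and note that $2\eta B\mu[D]=32\mu[V]\le32d$. This gives
\[
\Big(1-\frac\eta8\Big)\E\,\pi_N[D]\le\Big(1-\frac{7\eta}{16}\Big)D_0+C\Big(\frac dB+\delta F_0\Big).
\]
Since $u$ is good, $B\ge ck/F_0$. Hence
\begin{equation}\label{eq:near}
\E\,\pi_N[D]\le(1-\eta/4)D_0+C(d/k+\delta)F_0 .
\end{equation}

\smallskip\noindent\textit{\textbf{Step 4:} The draw rarely leaves $N$.}
Let $\theta\notin N$. We have $Z(\theta)\ge1$ on the event in Lemma \ref{lem:good}(b), and $Z(\theta)\ge-\I(L(\theta_0)>u)$ always. Therefore
\[
\E\big[1-e^{-\lambda Z(\theta)}\big]\ge14p(1-e^{-\lambda})-2p(e^\lambda-1)\ge\lambda p ,
\]
and so $\E e^{-S(\theta)}\le e^{-\lambda k/4}$.

Let $U$ be the average of $S^+$ over $N$ with respect to volume. Since $Z\le s-1$, applying \eqref{eq:Delta} to the test $s-1$ gives $\E U\le Ck$. The function $S$ is convex and $S(\theta_0)=0$, so $S(\theta_\zeta)\le\zeta S(\theta)$ for $\zeta\in(0,1)$. By Jensen's inequality,
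\[
\int_\Theta e^{-S}d\theta\ge\zeta^d\,\vol(N)\,e^{-\zeta U}\ge(\zeta/\kappa)^d\,\vol(\Theta)\,e^{-\zeta U}.
\]
Take $x=k/d$ and $\zeta=1/(\kappa x^2)$, and split according to whether $\zeta U>d$:
\begin{equation}\label{eq:far}
\E\,\pi(\Theta\setminus N)\le\frac{C}{\kappa x}+\exp\big\{d\,(1+2\log(\kappa x)-\lambda x/4)\big\}\le\frac{C'd}{\kappa k}.
\end{equation}
The last inequality holds because $x\ge C\log(2\kappa)$ with $C$ large.

\smallskip\noindent\textit{\textbf{Step 5:} Conclusion.}
We have $\pi[D]\le\pi_N[D]+\kappa F_*\pi(\Theta\setminus N)$. Thresholds that are not good contribute at most $2\kappa F_*e^{-ck}\le CF_*d/k$. By \eqref{eq:near} and \eqref{eq:far},
\[
\E D(\theta_1)\le(1-\eta/4)D_0+C(d/k+\delta)(F_*+D_0).
\]
Take $\delta_0$ small enough, and the constant in the lower bound on $k$ large enough, that $C(d/k+\delta)\le\eta/8$. The claim follows with $\omega=\eta/8$.
\end{proof}

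\subsection{Proof of Theorem \ref{thm:main}}
We first relate $\cE$ to the actual tail risks.

\begin{proposition}\label{prop:transfer}
Let $\delta=\Delta(K\beta)\le\delta_0$. For every $\theta\in\Theta$,
\[
\Reg(C_\beta;\theta)\le C(\cE(\theta)+\delta),\qquad \Reg(f;\theta)\le C(\cE(\theta)+\sqrt\delta),
\]
where $f=v_\beta$, or $f=p_u$ with $u>0$ and $\inf_\Theta p_u\le\beta$.
\end{proposition}

\begin{proof}
We may assume that $x:=\cE(\theta)\le1$. Let $\theta'\in\Theta$ be arbitrary and $v=v_\beta(\theta')$. Apply \eqref{eq:tail} at the thresholds where $b(\cdot)F(\theta')$ equals $\beta/2$ and $2\beta$. This shows that $v>0$ and $p':=b(v)F(\theta')\in[\beta/2,2\beta]$. Also $b(v)F(\theta)\le(1+x)p'$.

For CVaR, use the value $v$ in both minimization formulas. Since $C_\beta(\theta')\ge v$, it suffices to show that $P_v[s-t]\le C\beta(x+\delta)$, because
\[
C_\beta(\theta)-C_\beta(\theta')\le\frac v\beta P_v[s-t].
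\]
By \eqref{eq:hom}, $\nu[s-t]=(D(\theta)-D(\theta'))/(\alpha-1)$. Apply \eqref{eq:T} with a constant $\varepsilon$ so small that the total coefficient of $D(\theta')$ is nonpositive. Then
\[
P_v[s-t]\le Cb(v)D(\theta)+C\delta\beta\le C\beta(x+\delta).
\]

For VaR, \eqref{eq:tail} and $p_v(\theta')\le\beta$ give $p'\le\beta/(1-3\sqrt\delta)$. By \eqref{eq:tail} again,
\[
P(L(\theta)>yv)\le(1+x)p'\,(y^{-\alpha}+3\sqrt\delta).
\]
This is at most $\beta$ for $y=1+C(x+\sqrt\delta)$.

For the failure probability, put $p=\min\{b(u)F_*,2\beta\}$. For each $\theta'$ there is a $u'\ge u$ with $b(u')F(\theta')=p$. Hence $\inf_\Theta p_u\ge(1-3\sqrt\delta)p$. As $\inf_\Theta p_u\le\beta$, this forces $p=b(u)F_*$. Finally, $p_u(\theta)\le(1+x)(1+3\sqrt\delta)p$ by \eqref{eq:tail}.
\end{proof}

Now let $k=n\beta_0$ and $\delta=\Delta(K\beta_0)$. The hypothesis $k\ge Cd\log^2(2\kappa)$ ensures that $m_j\beta_0\ge k/(4J)-1$ meets the requirement of Proposition \ref{prop:round} for every $j$. Each round uses fresh samples, so we may iterate that proposition:
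\[
\E\,\cE(\theta_J)\le(1-\omega)^J\kappa+C\sum_{j=1}^J(1-\omega)^{J-j}\Big(\frac d{m_j\beta_0}+\delta\Big).
\]
The first term is at most $d/k$. Since $m_j\ge(\omega n/8)(1-\omega/2)^{J-j}$, the sum is at most $C(d/k+\delta)$. Proposition \ref{prop:transfer} and the monotonicity of $\Delta$ now give \eqref{eq:cvar} and \eqref{eq:var}.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:lower}
Part (a) follows by substituting $\beta_0$ into Theorem \ref{thm:main}. For (b), let $X=(X_j^+,X_j^-)_{j\le d}\in\R_+^{2d}$ and
\[
L(\theta)=\sum_{j=1}^d\big(\theta_jX_j^++(1-\theta_j)X_j^-\big).
\]
Put $r_0=\beta_0^{-1/\alpha}$ and $a=\beta_0^{\gamma/2}/4$. For $\sigma\in\{\pm1\}^d$, generate $X$ as follows. Draw $R$ with $P(R>r)=r^{-\alpha}$ for $r\ge1$, and an independent uniform index $j$. Set $X_j^+=R$ with probability $(1+a\sigma_j\I(R>r_0))/2$, and set $X_j^-=R$ otherwise. All other coordinates are zero.

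In the tail model, $j$ is uniform, and $W(\theta)$ is $\theta_j$ or $1-\theta_j$ with probabilities $(1\pm a\sigma_j)/2$. Thus $F=d^{-1}\sum_jF_j(\theta_j)$, where
\[
F_j(y)=\tfrac12\big(y^\alpha+(1-y)^\alpha\big)+\tfrac12a\sigma_j\big(y^\alpha-(1-y)^\alpha\big).
\]
We have $2^{-\alpha-1}<F\le1$ and $W\le1$, which gives the stated $\kappa$ and $A_2$. Further, $h=-1$ for $r<1$, $|h|\le2a\le r_0^{-\alpha\gamma/2}$ for $1\le r\le r_0$, and $h=0$ for $r>r_0$. So we may take $A_1=1$.

For $u\ge r_0$ we have exactly $p_u=Fu^{-\alpha}$. For $\beta\le2^{-\alpha-1}\beta_0$, both $v_\beta$ and $C_\beta$ are therefore constant multiples of $(F/\beta)^{1/\alpha}$. Since $\cE$ is bounded, $\Reg(f;\theta)\ge c\,\cE(\theta)$ in all three cases.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is
\[
\frac{n\beta_0}d\,a\log\frac{1+a}{1-a}\le\frac{3n\beta_0a^2}d=\frac3{16}.
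\]
By Pinsker's inequality, their total variation distance is below $1/3$. For uniformly random $\sigma$, each event $\{\sigma_j(\tilde\theta_j-1/2)\ge0\}$ thus has probability at least $1/3$. On this event $F_j(\tilde\theta_j)\ge2^{-\alpha}$. On the other hand,
\[
F_j(1/2-\sigma_jy)\le2^{-\alpha}-cay+Cy^2\qquad(0\le y\le1/4),
\]
so $\min F_j\le2^{-\alpha}-ca^2$. Averaging over $j$ and $\sigma$ gives $\E\,\cE(\tilde\theta)\ge ca^2\ge c'r_n$.\qed

\subsection{Proof of Theorem \ref{thm:adapt}}
Write $k_j=n\beta^{(j)}$, $F_i=F(\hat\theta_i)$ and $D_i=D(\hat\theta_i)$. Let $\beta^{(o)}$ be the largest dyadic level not exceeding $\beta_*$. Then $o\in I$. For every $j\ge o$ we have $k_j\Delta(K\beta^{(j)})\le d_n$ and, if $C_0$ is large, $\Delta(K\beta^{(j)})\le\delta_0$. By Theorem \ref{thm:main} and Markov's inequality, with probability at least $1-\chi/2$,
\begin{equation}\label{eq:oracle}
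\cE(\hat\theta_o)\le Cx_n/k_o\le1 .
\end{equation}

Consider a pair $i<j$ with $j\ge o$, and condition on the first sample. We use the notation of Section \ref{sec:round} with $\theta_0=\hat\theta_i$, $\theta=\hat\theta_j$ and level $\beta^{(j)}$. By Lemma \ref{lem:good}(a), the threshold is good except with probability $2e^{-5x_n}$, provided $C_0$ is large. Condition on a good threshold. Then $T_{ij}$ is a sum of $n$ independent copies of $Y=\phi(t)-\phi(s)$.

Suppose first that $\hat\theta_j\notin N$. By Lemma \ref{lem:good}(b),
\[
\E e^Y\le1+2p(e-1)-14p(1-e^{-1})\le1 .
\]
So $T_{ij}\le5x_n$ except with probability $e^{-5x_n}$.

Suppose next that $\hat\theta_j\in N$. Both $Y$ and $Y^2$ are tests, with $|Y|\le\min\{1,|s-t|\}$ and $Y^2\le4(s-t)^2/(s\vee t)$. For the last bound, note that $Y\ne0$ forces $\min\{s,t\}<2$. By \eqref{eq:Delta} and Lemma \ref{lem:curv},
\[
n\E Y^2\le Cnb(D_i+D_j)+Cx_n .
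\]
Also $\nu[Y]=c_\alpha(D_i-D_j)$, where $c_\alpha=\int_1^2y^{-\alpha}dy$. For $0<\varepsilon\le1$, Chernoff's method gives $|T_{ij}-n\E Y|\le\varepsilon n\E Y^2+5x_n/\varepsilon$, except with probability $2e^{-5x_n}$. Take $\varepsilon$ to be a small constant here and in \eqref{eq:T}. Then
\begin{equation}\label{eq:test}
\big|T_{ij}-c_\alpha nb(D_i-D_j)\big|\le\tfrac12c_\alpha nb(D_i+D_j)+Cx_n,\qquad \frac{k_j}{4F_i}\le nb\le\frac{4k_j}{F_i}.
\end{equation}

We need these estimates only for the pairs that contain $o$. There are at most $\log_2n$ of them, and $x_n\ge\log\log n+1/\chi$. So they hold together with \eqref{eq:oracle} with probability at least $1-\chi$.

On this event, $T_{oj}\le Ck_j\cE(\hat\theta_o)+Cx_n\le C_1x_n$ for all $j>o$, where $C_1$ does not depend on $C_0$. The selected index therefore satisfies $i\le o$. If $i=o$, we are done by \eqref{eq:oracle}. If $i<o$, then $F_o\le2F_*\le2F_i$, so \eqref{eq:test} applies to the pair $(i,o)$. Together with $T_{io}\le C_1x_n$, it gives
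\[
\frac{D_i}{F_i}\le\frac{3D_o}{F_i}+\frac{Cx_n}{k_o}\le\frac{C'x_n}{k_o}.
\]
For large $C_0$ the right side is at most $1/2$. Hence $\cE(\hat\theta_i)\le2C'x_n/k_o$.\qed

\section{Conclusions}
For convex losses with self-similar tails of a common index $\alpha>1$, one decision computed in polynomial time nearly minimizes CVaR, VaR and the failure probability at all sufficiently extreme levels. After a burn-in, its statistical error is the dimension divided by the number of moderate exceedances, and the resulting rate cannot be improved. We have not optimized the constants, which deteriorate as $\alpha_-$ approaches one, and we do not know whether the factor $\log^2(2\kappa)$ in the burn-in is necessary. The practical performance of the algorithm remains to be tested.

\appendix
\section{Proofs of the supporting propositions}

\noindent\textbf{Proof of Proposition \ref{prop:suff}.}
(a) Constants may here depend on the problem. Let $Y=\|X\|^\varrho$ and $W=\ell_\infty(\cdot,\Omega)$. Choose a continuous decreasing bijection $b$ with $b(u)\sim P(Y>u)$. The function $W$ is convex, and $F$ is continuous and positive.

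Since $\sup_\theta L(\theta)\le C(1+Y)$, there is a $c_1>0$ such that $L\le u/2$ on $\{Y\le c_1u\}$ for large $u$. We also take $c_1\max\ell_\infty\le1/2$. On $\{r>c_1\}$, the measures
\[
b(u)^{-1}P\big((Y/u,\,X/\|X\|)\in\cdot\,\big)
\]
converge weakly to $\alpha r^{-\alpha-1}dr\,P(\Omega\in dz)$. By Karamata's theorem, $r$ is uniformly integrable under them; see \cite{Resnick}. On the same set,
\[
L(\theta)/u=(Y/u)\big(\ell_\infty(\theta,X/\|X\|)+o(1)\big)
\]
uniformly as $u\to\infty$.

For tests of the first kind, the functions $g(1\vee r\ell_\infty(\theta,z),1\vee r\ell_\infty(\theta',z))$ are bounded by $Cr$. On bounded ranges of $r$ they are equicontinuous, uniformly in $g,\theta,\theta'$, and the $o(1)$ term changes them by a uniformly small amount. Weak convergence is uniform over bounded equicontinuous families. Hence
\[
\sup_{g,\theta,\theta'}\big|P_u[g]/b(u)-\nu[g]\big|\to0 .
\]
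The same holds for indicators. To see this, bound them above and below by continuous ramps of relative width $\varepsilon$, use \eqref{eq:hom}, and let $\varepsilon\to0$. Finally, $2b(u)F_*\le q\le p$, so $u\to\infty$ as $p\to0$, and $\Delta(p)\to0$.

(b) Put $\bar w=W(\theta)\vee W(\theta')$ and $y=r\bar w/u$. The left side of \eqref{eq:Delta} is the integral against $\nu$ of $gh$, with $g$ evaluated at the losses divided by $u$. The integrand vanishes unless $y>1$, and then $gh\le g^2/y+yh^2/4$. By scaling, the first term integrates to $b(u)\nu[g^2/(s\vee t)]$. For the second,
\[
\int_{y>1}yh^2\,d\nu\le\frac{\alpha A_1^2}{\alpha(1+\gamma)-1}\,\E\Big(\frac{\bar w}u\Big)^{\alpha(1+\gamma)}\le CA_1^2A_2\,q^{1+\gamma}.
\]
This proves the claim.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:time}.}
We use the following result of Lov\'asz and Vempala \cite{LV}. Let $f$ be log-concave, given by a value oracle and supported in a ball of radius $R$. Suppose that we know a point where $f\ge H^{-1}\sup f$, and that the level sets of probability at least $1/8$ contain a ball of radius $r'$. Then the density proportional to $f$ can be sampled to total variation error $\varepsilon$ at a cost polynomial in $d$, $\log(R/r')$, $\log H$ and $\log(1/\varepsilon)$.

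Take $f=e^{-S}$ on $\Theta$. Since $S\ge-n$ and $S(\theta_{j-1})=0$, we may take $H=e^n$. By convexity, $S\le n\Gamma$ on the cross-polytope. Hence $S\le1$ on its contraction towards $\theta_{j-1}$ by the factor $1/(n\Gamma)$. A level set of probability at least $1/8$ therefore has volume at least
\[
\frac{e^{-n-1}}{8\,d!}\Big(\frac{2r}{n\Gamma}\Big)^d .
\]
A convex set has inradius at least its volume divided by its surface area, and the latter is at most that of the outer ball. Thus $\log(R/r')$ is polynomially bounded. Run each of the $J$ rounds with error $\varepsilon/J$.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:limits}.}
(a) Take $\alpha=1$ in Section \ref{sec:lower}. Then $F_j(y)=(1+a\sigma_j(2y-1))/2$. A coordinate on the wrong side of $1/2$ now costs at least $a/2$, so $\E\,\cE(\tilde\theta)\ge ca\ge c'\sqrt{r_n}$.

(b) Consider 3-CNF formulas on $d$ variables in which each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fraction $\varepsilon_0$ of the $5d/3$ clauses \cite{Feige}.

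Read the literals as $\theta_j$ and $1-\theta_j$, and let $l_i(\theta)$ be the sum of the literals in clause $i$. Put $c_0=2(2^{1-\alpha}-1)>0$ and $w=\lceil5/c_0\rceil$. Let $W$ equal each literal with weight $w$, and each $(1-l_i)^+$ with weight one. For $u\ge1$, $p_u$ is proportional to
\[
G(\theta)=w\sum_j\big(\theta_j^\alpha+(1-\theta_j)^\alpha\big)+\sum_i\big((1-l_i(\theta))^+\big)^\alpha .
\]
Let $y_j=\min\{\theta_j,1-\theta_j\}$, and round $\theta$ to a nearest vertex. By concavity, $\theta_j^\alpha+(1-\theta_j)^\alpha\ge1+c_0y_j$. A clause violated by the rounded assignment contributes at least $1-\sum y_j$, where the sum is over its variables. Since $wc_0\ge5$, $G(\theta)$ is at least $wd$ plus the number of violated clauses, with equality at vertices. Thus $\min G=wd$ in the first case, and $\min G\ge wd+5\varepsilon_0d/3$ in the second.

(c) Let $L(\theta)=\theta X_1+(1-\theta)X_2$ on $[0,1]$. One uniformly chosen coordinate of $X$ is Pareto and the other is zero. Under the first law the two indices are $2$ and $2+c/\sqrt n$, and under the second they are exchanged. The divergence per observation is $O(c^2/n)$. For small $c$, the laws of the samples are therefore within $1/3$ in total variation.

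Under one of the two laws, the estimator puts weight at least $1/2$ on the heavier asset with probability at least $1/3$. Its CVaR is then at least of order $\beta^{-1/2}$, while that of the lighter asset is $o(\beta^{-1/2})$.\qed

\end{document}
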